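# A Facet Based Criterion for Separating Dependent Nonnegative Sources From Generic Analytic Mixing Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies noiseless blind separation of $n\ge3$ dependent nonnegative sources from $n$ nonlinear mixtures. The mixing system is a cascade of unknown invertible real-analytic layers, followed by unknown invertible analytic sensor distortions. Each output of a layer is a sum of functions of at most $k$ of its inputs. The depth is arbitrary, and both it and $k$ are known. When a source is zero, the observation lies on a curved facet. We prove that, for $k\le n-2$ and generic layers, small patches of $k+1$ facets determine all $n$ sources up to order and componentwise transformations. The other sources need no zeros, and no two sources need vanish together. Under boundedness conditions on the first layer, both thresholds are shown to be necessary at every depth. Finally, suppose that the true system belongs to a known analytic family with $q$ parameters and that the nonzero source values have a joint density. Then counting zeros gives exact separation almost surely, once each of $k+1$ sources is the only zero entry in $2q+1$ samples. Genericity excludes linear mixing, and no efficient optimization procedure is claimed.**

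***Index Terms*—Blind source separation, dependent sources, facets, identifiability, nonlinear mixtures, nonnegative sources.**

## I. INTRODUCTION

Blind source separation (BSS) is the task of retrieving hidden signals when only mixtures of them are recorded. It is needed in spectroscopy, remote sensing and biomedical imaging, among other areas [1]. The classical methods rest on the independence of the sources. However, concentrations, abundances and image intensities are usually dependent, so another property must take the place of independence.

For linear mixtures, nonnegativity with a little sparsity is such a property. Early convex geometry methods need pure samples, in which a single source is active [2]. Yang, Xiang, Rong and Xie [3] showed that much less is enough. Whenever one source is zero, the observation falls on a facet of the data cone. If every source has sufficiently many zero-samples, the $n$ most populated facets give the unmixing matrix. Facet conditions were developed further in [4], and volume minimization [5] also dispenses with pure samples. These results rely on flat facets and require zeros in every source.

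Many physical mixtures are nonlinear [6], and under unrestricted nonlinear mixing even independent sources cannot be identified [7]. Geometric information is known to help in special cases. The borders of the support were used in [8] for post-nonlinear mixtures of bounded independent sources. Kinks in the densities of independent sources were recently used in [9] for analytic mixtures. For dependent sources, there are results on post-nonlinear mixtures with a sum-to-one constraint [10] and on piecewise linear mixtures of masked Gaussian variables [11]. Mixtures with orthogonal Jacobian columns are studied in [12].

Another approach to dependent sources uses redundant sensors. Additive mixtures of $n$ scalar sources are identified in [13] under a rank condition that needs at least $2n$ sensors. Related rank conditions allow quadratic interactions [14] or polynomial mixing [15], and [16] uses a scattering condition on the rows of the Jacobian. Identifiability of shallow Kolmogorov–Arnold networks has also been studied when the inputs are observed [17]. None of these works treats a cascade of nonparametric layers with hidden dependent inputs and only $n$ sensors.

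In this paper, we show that the principle of [3] holds for such cascades. We consider analytic invertible layers in which at most $k$ signals interact at a time. A curved facet is described by a function of $n-1$ variables, whereas the network is built from functions of $k$ variables. For $k\le n-2$, the shape of a facet therefore overdetermines the network. We prove that, for generic layers, one facet determines every layer except the first, and $k+1$ facets determine all the sources. For example, when $k=1$, zero-samples of just two sources suffice, whatever the depth and the number $n\ge3$ of sources. We then obtain exact recovery from finitely many samples in parametric families. For first layers satisfying a boundedness condition, we also show that neither $k\le n-2$ nor the number $k+1$ can be improved.

The proof adapts three known ideas. These are the Terracini-type comparison of tangent spaces used for tensor decompositions [18], Abel's method of eliminating unknown functions by differentiation [19], and Sontag's dimension count for finitely many experiments [20]. For one additive layer without sensor distortions, a facet is a translation hypersurface, whose uniqueness is the subject of the classical Lie–Wirtinger theorem [21].

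Section II states the model and the assumptions. Section III develops the facet based method and its identifiability analysis. Section IV gives examples and the converse theorem, and Section V concludes. Our notation is listed below.

| Symbol | Meaning |
|---|---|
| $y_I$ | Subvector of $y$ indexed by the set $I$ |
| $\partial_I$ | Mixed derivative $\prod_{j\in I}\partial_j$ |
| $H_i$ | Hyperplane $\{s\in\mathbb R^n: s_i=0\}$ |
| $d$ | Its dimension, $n-1$ |
| $E(z,p)$ | Span of the differentials at $p$ of the components of a map $z$ |

## II. PROBLEM FORMULATION

A real-analytic function on an open box has *order $k$* if it is a sum of analytic functions, each depending on at most $k$ variables. Its partial derivatives and Taylor polynomials then have order $k$ too. No monomial of its Taylor series involves more than $k$ variables, and componentwise changes of variables preserve the order.

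A *layer* is an analytic diffeomorphism of $\mathbb R^n$ whose components have order $k$. The columns $s_t$ of the source matrix $\mathbf S\in\mathbb R^{n\times N}$ produce the columns $x_t$ of the observation matrix $\mathbf X$ through

$$x_t=F(s_t),\qquad F=g\circ f^R\circ\cdots\circ f^1. \tag{1}$$

Here $f^1,\dots,f^R$ are layers, and $g(y)=(g_1(y_1),\dots,g_n(y_n))$, where each $g_a$ is an analytic diffeomorphism of $\mathbb R$. We call $F$ a *network*. The integers $n\ge3$, $R\ge1$ and $k\ge1$ are known, and all the functions are unknown. For $k=1$, the layers are those of a Kolmogorov–Arnold network. Even then, $F$ itself can couple all $n$ sources at once.

The *hidden signals* are $y^0=s$ and $y^r=f^r(y^{r-1})$. A *candidate* is any network $\tilde F=\tilde g\circ\tilde f^R\circ\cdots\circ\tilde f^1$ with the same $n$, $R$ and $k$. Since the identity is a layer, shallower candidates are included. We put

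$$h=\tilde F^{-1}\circ F,\qquad \tilde y^0=h(s),\qquad \tilde y^r=\tilde f^r(\tilde y^{r-1}),$$

and regard all signals as functions of $s$. The candidate is *separating* if

$$h(s)=\mathbf P\,(\varphi_1(s_1),\dots,\varphi_n(s_n))^T \tag{2}$$

for a permutation matrix $\mathbf P$ and diffeomorphisms $\varphi_j$ of $\mathbb R$. This ambiguity is unavoidable, since such a map can be absorbed into the first layer.

We work with the following assumptions.

A-1) $\mathbf S$ is nonnegative. Given its zero pattern, its nonzero entries have a joint density.

A-2) The sources in a set $\mathcal Z$ of size $k+1$ satisfy the boundary sampling condition of Definition 2.

A-3) $k\le n-2$, and $F$ is nondegenerate on $H_i$ for every $i\in\mathcal Z$, in the sense of Definition 1.

A-1) allows dependence both between sources and across samples. A-1) and A-2) are needed only for the finite-sample result. A-3) places no further restriction on $g$ or on the candidate. The set $\mathcal Z$ need not be known.

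A layer $f$ is *regular* if $Df$, $(Df)^{-1}$ and $D^2f$ are bounded on $\mathbb R^n$. If $f$ is regular, $w$ has order $k$, and $\sup\|Dw\|$ is small enough, then $f+w$ is again a layer. Indeed, $(f+w)\circ f^{-1}$ is the identity plus a contraction.

## III. THE FACET BASED METHOD

Throughout this section, $k\le n-2$, that is, $k<d$. The zero-samples of source $i$ are observed on the curved facet $F(H_i)$. We shall show that any candidate reproducing a generic facet can also reproduce its small deformations, and that this forces it to use the true hidden signals.

### A. Deformation and elimination

*Lemma 1:* Let $G(u,w)$ be a polynomial map with rational coefficients between finite-dimensional real spaces. There is a nonzero polynomial $Q_G(u)$ with rational coefficients such that $G(u,w)=0$ and $Q_G(u)\ne0$ imply

$$\operatorname{range}\partial_uG(u,w)\subseteq\operatorname{range}\partial_wG(u,w). \tag{3}$$

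*Proof:* We use three standard facts [22]. The projection of a semialgebraic set defined over $\mathbb Q$ is again such a set. The projection has a semialgebraic section. A semialgebraic map on an open set is $C^1$ on a dense open subset.

Since (3) is an equality of ranks, the zeros of $G$ that violate it form a semialgebraic set defined over $\mathbb Q$. Let $\mathcal B$ be its projection to the $u$-space. If $\mathcal B$ had an interior point, there would be a $C^1$ map $w(u)$ on an open set such that every $(u,w(u))$ is a violating zero. But differentiating $G(u,w(u))=0$ gives (3). Hence $\mathcal B$ has empty interior. It therefore lies in the zero set of the product of the nonzero polynomials that describe it. ■

Define $M_0=0$ and $M_b=M_{b-1}+(M_{b-1}+1)^k$.

*Lemma 2:* Let $U\subseteq\mathbb R^d$ be open, and let $\mu_b:U\to\mathbb R$ and $z^b:U\to\mathbb R^k$, $b=1,\dots,B$, be analytic. There is a dense open set $U'\subseteq U$ with the following property.

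Let $p\in U'$. Let the function $\omega$ and the map $z$ be analytic near $p$, with $\omega(p)\ne0$ and $z(p)=0$. Suppose that, for every polynomial $\chi$ of degree at most $M_B$ with $\chi(0)=0$, there are polynomials $\chi_b$ such that

$$\omega\,\chi(z)=\sum_{b=1}^B\mu_b\,\chi_b(z^b)+O(|s-p|^{M_B+1}). \tag{4}$$

Then $E(z,p)\subseteq E(z^b,p)$ for some $b$.

*Proof:* We may work on a ball where each $z^b$ has constant rank and each $\ker dz^b$ has a frame of analytic vector fields, since such balls cover a dense open subset of $U$. Select one field $V_b$ from each frame. We construct operators

$$P_b=V_b^{m_b}+\sum_{j<m_b}c_{bj}V_b^j,\qquad 1\le m_b\le(M_{b-1}+1)^k,$$

with meromorphic coefficients, such that $P_b\cdots P_1$ annihilates $\mu_b\chi(z^b)$ for every polynomial $\chi$.

Suppose that $P_1,\dots,P_{b-1}$ are given. Their product has differential order at most $M_{b-1}$, so it sends $\mu_b\chi(z^b)$ to

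$$\sum_{|\beta|\le M_{b-1}}a_\beta\,(\partial^\beta\chi)(z^b),$$

where the meromorphic functions $a_\beta$ do not depend on $\chi$. There are at most $\rho=(M_{b-1}+1)^k$ of them. Hence the vectors $(V_b^ja_\beta)_\beta$, $j=0,\dots,\rho$, are linearly dependent over the field of meromorphic functions. Normalizing a dependence gives a monic operator $P_b$ that annihilates every $a_\beta$. If its differential order is zero, we take $P_b=V_b$ instead. Since $V_bz^b=0$, this operator has the required property.

Thus $P=P_B\cdots P_1$ has differential order $M=\sum_bm_b\le M_B$ and annihilates every term of the sum in (4). Let $U'$ consist of the points at which no denominator vanishes, for any of the finitely many selections of fields.

Now let $p\in U'$, and let $\lambda$ be a linear combination of the components of $z$. Suppose that $d\lambda(p)$ lies in no $E(z^b,p)$. Select the fields so that $V_b\lambda(p)\ne0$ for all $b$. Apply $P$ to (4) with $\chi(z)=\lambda^M$ and evaluate at $p$. The right side gives zero, while the left side gives

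$$M!\,\omega(p)\prod_b\big(V_b\lambda(p)\big)^{m_b}\ne0.$$

This contradiction shows that $E(z,p)$ is covered by the finitely many subspaces $E(z^b,p)$. So it is contained in one of them. ■

### B. Nondegeneracy condition

Fix $i$, identify $H=H_i$ with $\mathbb R^d$, and restrict all signals to $H$. In this setting, $y^0$ denotes the $d$ remaining sources.

A *gate* of level $r$ is a pair $(r,I)$, where $0\le r\le R$ and $I$ is a set of $k$ components of $y^r$. Its *input* is $y^r_I$, and its *plane* at $p$ is $E(y^r_I,p)$. Gates of level less than $R$ are called *inner*. Put

$$B=n(R+1)\binom nk,\qquad L=M_B+1.$$

The *jet* of a map at a point is its Taylor polynomial of degree $L$, written in the displacement from that point and without its constant term. Let $u(p)=(u^1,\dots,u^R)$ consist of the jet of $f^1|_H$ at $p$ and the jets of $f^r$ at $y^{r-1}(p)$ for $r\ge2$. It belongs to the vector space $\mathcal U$ of all such tuples of polynomial maps of order $k$.

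The jet of a composition is a polynomial in the jets of its factors. Hence the following are polynomial maps with rational coefficients:

$$G_0(u;\tilde u,\psi,\eta)=\operatorname{jet}\big[\tilde u^R\circ\cdots\circ\tilde u^1\circ\eta-\psi\circ u^R\circ\cdots\circ u^1\big], \tag{5}$$

$$G_r(u;\Phi_0,\dots,\Phi_r)=\operatorname{jet}\Big[\Phi_0+\sum_{l=1}^r\Phi_l\circ u^l\circ\cdots\circ u^1\Big],\quad 1\le r\le R. \tag{6}$$

Here $\tilde u\in\mathcal U$, $\psi$ is the jet of a componentwise map of $\mathbb R^n$, $\eta$ is the jet of a map of $\mathbb R^d$, and the $\Phi_l$ are jets of scalar functions of order $k$. When the arguments are jets of actual maps, a directional derivative of (5) or (6) is the jet of the first variation of the corresponding untruncated expression.

We also need three elementary conditions at $p$.

N-1) For $r\ge1$, any $d$ of the $n$ differentials $dy^r_a$ are independent. Distinct gates have distinct planes.

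N-2) For $r\ge2$ and every set $I$ of $k$ indices, $\partial_If^r_1$ has a nonzero gradient at $y^{r-1}(p)$.

N-3) For $r\ge1$, the first and second derivatives of $y^r$ span $\mathbb R^n$.

Each condition asks that certain matrices, with entries polynomial in $u(p)$, have sufficiently large rank. Each can be satisfied. For N-1), the Jacobians of $y^1,\dots,y^R$ can be arbitrary $n\times d$ matrices of rank $d$, and $k<d$. For N-2) and N-3), it suffices to choose suitable higher coefficients of $u^r$. So there is a nonzero rational polynomial $Q_*$ on $\mathcal U$ whose nonvanishing implies all three conditions. With Lemma 1, set

$$Q=Q_*\prod_{r=0}^RQ_{G_r}.$$

This nonzero polynomial depends only on $n$, $k$ and $R$.

*Definition 1:* A point $p\in H$ is *good* if $Q(u(p))\ne0$. The network is *nondegenerate on $H$* if there is a good point.

Since $Q(u(p))$ is analytic in $p$, the good points then form a dense open subset of $H$. The next proposition shows that nondegeneracy is open and dense among networks with regular layers. This is what we mean by *generic*.

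*Proposition 1:* Nondegeneracy on $H_i$ persists under perturbations of the layers that are small in $C^L$ on compact sets. Moreover, let all the layers be regular, and replace $f^r(y)$ by

$$f^r(y)+\sum_\alpha c_{r,\alpha}\prod_{j=1}^n\sin^{\alpha_j}\!\big(y_j-y_j^{r-1}(0)\big),\qquad c_{r,\alpha}\in\mathbb R^n. \tag{7}$$

Here $\alpha$ runs over the multi-indices with $1\le|\alpha|\le L$ and at most $k$ nonzero entries. For small $c$, the result is a network. It is nondegenerate on every $H_i$ unless $c$ lies in a proper algebraic subset.

*Proof:* The first assertion follows from the continuity of $Q$. The added terms in (7) have order $k$ and bounded derivatives, so small $c$ gives layers. These terms vanish at $y^{r-1}(0)$, so the hidden signals at $s=0$ do not change. The Taylor series of the product indexed by $\alpha$ starts with the monomial of exponent $\alpha$. Hence, for each $i$, the map $c\mapsto u(0)$ is affine and onto $\mathcal U$. Therefore $Q(u(0))$ is a nonzero polynomial in $c$. ■

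### C. Curved facets and gates

We first restrict the additive relations that can hold among the hidden signals on a facet.

*Proposition 2:* Let $F$ be nondegenerate on $H$, and let $1\le r\le R$. Suppose that analytic functions $\Phi_0,\dots,\Phi_r$ of order $k$ satisfy

$$\sum_{l=0}^r\Phi_l(y^l)=0 \tag{8}$$

on a nonempty open subset of $H$. Then $\Phi_r$ is affine. If $\Phi_0=\dots=\Phi_{r-1}=0$, then $\Phi_r=0$.

*Proof:* Inside the given set, take a ball $U$ of good points on which $d$ components of $y^{r-1}$ serve as coordinates. We first show that $(\nabla\Phi_r)(y^r)$ is constant on $U$.

Let $V$ be a coordinate vector field. Since $k<d$, we can choose a set $I$ of $k$ other coordinates, so that $Vy_I^{r-1}=0$. Fix $a$ and put $\omega=(\partial_a\Phi_r)(y^r)$. For $p\in U$, put $z=y^{r-1}_I-y^{r-1}_I(p)$.

The jets at $p$ form a zero of $G_r$. Varying the $a$th component of $f^r$ by $\chi(z)$ changes the left side of (8), to first order, by $\omega\chi(z)$. By Lemma 1, a variation of the $\Phi_l$ has the same effect on the jet. Thus, for each $\chi$ as in Lemma 2, there are polynomials $\chi_{l,J}$ such that

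$$\omega\chi(z)=\sum_{l\le r}\sum_J\chi_{l,J}(y^l_J)+O(|s-p|^{L+1}).$$

Applying $V$ removes the term of the gate $(r-1,I)$ and gives

$$(V\omega)\chi(z)=\sum_{(l,J)\ne(r-1,I)}\ \sum_{b\in J}(Vy^l_b)\,(\partial_b\chi_{l,J})(y^l_J)+O(|s-p|^{L}).$$

There are at most $B$ terms, and their multipliers $Vy_b^l$ depend on neither $p$ nor $\chi$. If $V\omega$ is not identically zero, choose $p$ in the set $U'$ of Lemma 2 with $V\omega(p)\neq0$. That lemma places the plane of $(r-1,I)$ inside the plane of another gate, contrary to N-1). Hence $V\omega=0$ for every $V$ and $a$, as claimed.

Next, let $\Phi$ have order $k$ and vanish on $y^r(U)$. This is a special case of (8), so $(\nabla\Phi)(y^r)$ is a constant vector $c$. Differentiating $\Phi(y^r)=0$ shows that $c^Ty^r$ is constant, and N-3) gives $c=0$. Thus the partial derivatives of $\Phi$, which have order $k$, also vanish on $y^r(U)$. By induction all derivatives vanish there, and $\Phi=0$.

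This proves the second assertion. The first follows by applying it to $\partial_a\Phi_r$ minus its constant value on $y^r(U)$. ■

Now suppose that one component of $h$ is constant on $H$. Delete that component from $\tilde y^0$, and define the gates of the candidate as before.

*Proposition 3:* If $F$ is nondegenerate on $H$, there are a ball $U$ of good points and a bijection between the inner gates of $F$ and those of $\tilde F$ such that matched gates have the same plane throughout $U$.

*Proof:* Let $\psi=\tilde g^{-1}\circ g$, so that $\tilde y^R=\psi(y^R)$. The map $\eta=\tilde y^0$ is a local diffeomorphism from $H$ to a hyperplane parallel to a coordinate hyperplane. Restrict $\tilde f^1$ to that hyperplane. At every $p\in H$, the jets of these maps form a zero of $G_0$.

Let $\nu$ be the row vector of signed $d\times d$ minors of the Jacobian of $\tilde y^R$ on $H$. It never vanishes, and it annihilates the tangent vectors of $\tilde y^R(H)$. Let $A_r$ be the Jacobian of $\psi\circ f^R\circ\cdots\circ f^{r+1}$ at $y^r$. Let $\tilde A_r$ be that of $\tilde f^R\circ\cdots\circ\tilde f^{r+1}$ at $\tilde y^r$. These matrices are invertible.

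Take a good point $p$ and an inner gate $(r-1,I)$, and put $z=y^{r-1}_I-y^{r-1}_I(p)$. Vary the $a$th component of $f^r$ by $\chi(z)$. By Lemma 1, the effect on $G_0$ can be cancelled by variations of the candidate layers, of $\psi$ and of $\eta$. The variation of $\eta$ contributes a tangent vector, which disappears on multiplication by $\nu$. We obtain polynomials $\chi_{l,J,b}$ and $\chi_b$ such that

$$(\nu A_r)_a\,\chi(z)=\sum_{l=1}^R\sum_J\sum_{b=1}^n(\nu\tilde A_l)_b\,\chi_{l,J,b}(\tilde y^{l-1}_J)+\sum_{b=1}^n\nu_b\,\chi_b(y^R_b)+O(|s-p|^{L+1}).$$

There are at most $B$ terms, and we can choose $a$ with $(\nu A_r)_a(p)\ne0$. Apply Lemma 2, padding the scalar inputs $y_b^R$ with zeros. For $p$ in a dense open set, the plane of $(r-1,I)$ is then contained in the plane of an inner candidate gate or in a line $E(y^R_b,p)$.

The latter is impossible, by dimension if $k\ge2$ and by N-1) if $k=1$. Candidate planes have dimension at most $k$, so each true inner plane equals a candidate inner plane. The true planes are distinct, and the two networks have equally many inner gates. This gives a bijection at each such $p$.

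In particular, all these planes have dimension $k$ on the dense open set. The validity of a given bijection is therefore a relatively closed condition there. There are finitely many bijections, so one of them is valid on a ball. ■

### D. Separation criterion and source identifiability analysis

Our main result contains no statistical assumption.

*Theorem 1:* Assume A-3) for a set $\mathcal Z$ of $k+1$ sources, and let $\tilde F$ be any candidate. Suppose that, for each $i\in\mathcal Z$, some component of $h$ is constant on a subset of $H_i$ of positive $d$-dimensional measure. Then $\tilde F$ is separating. Moreover, for $1\le r\le R$, the hidden signals $\tilde y^r$ and $y^r$ agree up to permutation, scaling and shift.

*Proof:* See Appendix A. ■

The hypothesis on $h$ can be enforced using only the distribution of the observations.

*Corollary 1:* Assume A-3) for a set $\mathcal Z$ of $k+1$ sources. Let $s$ be a nonnegative random vector and $x=F(s)$.

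(a) Suppose that the law of $s$ is absolutely continuous on the open orthant. Suppose also that its restriction to each $H_i$, $i\in\mathcal Z$, has a nonzero part that is absolutely continuous on $H_i$. Then $F$ maximizes, over all candidates, the probability that $\tilde F^{-1}(x)$ has a zero entry, and every maximizer is separating.

(b) Suppose that the support of $s$ is a product of intervals of positive length, with left endpoint zero for $i\in\mathcal Z$. Then every candidate for which the support of $\tilde F^{-1}(x)$ is a product of intervals is separating.

*Proof:* (a) The set $\{s:\prod_jh_j(s)=0\}$ is Lebesgue null, so it receives no probability from the open orthant. Its probability is thus at most that of the boundary of the orthant. Equality holds for $\tilde F=F$. For any maximizer, the set contains almost every boundary sample, so it meets each $H_i$, $i\in\mathcal Z$, in positive measure. Theorem 1 applies.

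(b) The diffeomorphism $h$ maps the boundary of one support onto that of the other. The second boundary lies in finitely many hyperplanes, on each of which one coordinate is constant. Hence some component of $h$ is constant on a part of positive measure of the face in $H_i$, and Theorem 1 applies. ■

Part (b) does not require any sample to be exactly zero.

We turn to finitely many samples. Let $\{F_\theta:\theta\in\Theta\}$ be a family of candidates containing $F$, where $\Theta\subseteq\mathbb R^q$ is open and $F_\theta(s)$ is jointly analytic in $(\theta,s)$.

*Definition 2:* Source $i$ satisfies the *boundary sampling condition* for this family if at least $2q+1$ columns of $\mathbf S$ have their only zero in row $i$.

The separation criterion is as follows.

- Step 1: For $\theta\in\Theta$, form $\hat{\mathbf S}_\theta$ by applying $F_\theta^{-1}$ to each column of $\mathbf X$.
- Step 2: Let $\mathcal N(\theta)$ be the number of columns of $\hat{\mathbf S}_\theta$ that contain a zero.
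- Step 3: Among the parameters with $\hat{\mathbf S}_\theta\ge0$, choose a maximizer $\hat\theta$ of $\mathcal N$, and output $\hat{\mathbf S}_{\hat\theta}$.

*Theorem 2:* For such a family, under A-1) to A-3), with probability one every maximizer in Step 3 gives a separating network.

*Proof:* See Appendix B. ■

Thus $(k+1)(2q+1)$ suitably distributed zero-samples suffice, however large $N$ is.

## IV. EXAMPLES AND LIMITS

*Example 1:* Nondegenerate networks can be written down for every depth. In (7), start from identity layers. Take the entries of $c$ to be $\varepsilon e^{\sqrt{\ell}}$, with a different prime $\ell$ for each entry and a small rational $\varepsilon>0$. These numbers are algebraically independent over $\mathbb Q$ by the Lindemann–Weierstrass theorem. For each $i$, $Q(u(0))$ is a nonzero rational polynomial in $c$, so it does not vanish. The network is therefore nondegenerate on every $H_i$, for any choice of $g$.

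*Example 2:* Nondegeneracy cannot be omitted. Let $F$ be linear, and let source $j$ have no zeros. Adding another source to source $j$ gives a nonseparating linear candidate with nonnegative sources and the same zero pattern. Linear mixing violates N-3), so Theorem 1 does not contain the result of [3]. Information about sources that never vanish comes from the curvature of the facets.

The two numerical requirements are necessary at every depth, whether or not the network is degenerate.

*Theorem 3:* Let $n\ge3$, let $f^1$ be regular, and let $\mathbf S\ge0$. Suppose that at most $k$ sources have zero-samples, or that $k\ge n-1$. Then there is a nonseparating candidate whose estimated source matrix is nonnegative and has exactly the zero pattern of $\mathbf S$.

*Proof:* We change only the first layer. Write $f=f^1$ and take $\tilde f^1=f+w$, where $w$ has order $k$ and both $\sup|w|$ and $\sup\|Dw\|$ are $O(\varepsilon)$. For small $\varepsilon>0$, this is a layer, and $h=(f+w)^{-1}\circ f$ satisfies $\sup|h(s)-s|=O(\varepsilon)$. Consequently, if $h$ maps $H_j$ onto itself, it also preserves each side of $H_j$. Let $e_j$ denote the $j$th unit vector.

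First let $k\le n-2$, and let a set $K$ of $k$ indices contain all the sources that have zeros. Relabel so that $1\in K$. Fix a point $p$ with positive entries, and put

$$w(s)=\varepsilon\sin(s_1-p_1)\Big(\prod_{j\in K}\tanh s_j\Big)\,\partial_2f(p).$$

Then $h$ fixes $H_j$ pointwise for $j\in K$. Also $h(p)=p$ and

$$Dh(p)=\mathbf I-\varepsilon\Big(\prod_{j\in K}\tanh p_j\Big)e_2e_1^T,$$

which rules out (2). Adding $1$ to the estimated sources outside $K$ makes them positive, and this shift can be absorbed into $\tilde f^1$. The resulting candidate has the required properties.

Now let $k\ge n-1$. Write $s'=(0,s_2,\dots,s_n)$ and put

$$T(s')=s'+\varepsilon\Big(\prod_{j\ge2}\tanh s_j\Big)e_2,\qquad w(s)=f(T(s'))-f(s').$$

The map $w$ depends on $n-1$ variables, and regularity gives the required bounds. For small $\varepsilon$, $T$ is a diffeomorphism of $H_1$. The map $h$ fixes $H_j$ pointwise for $j\ge2$ and equals $T^{-1}$ on $H_1$. Hence it preserves the orthant and all zero patterns. Since $T_2$ depends on both $s_2$ and $s_3$, (2) fails. ■

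## V. CONCLUSION

The facet principle for nonnegative BSS extends to generic analytic mixing networks of any known depth, with as many sensors as sources. If the layers have order $k\le n-2$, zero-samples of $k+1$ sources identify all the sources, without an independence assumption. For regular first layers, both thresholds are exact. In a finite-dimensional analytic family containing the true network, finitely many zero-samples give exact separation almost surely.

These results concern noiseless identifiability. The jet degree $L$ is very large, and $Q$ is not given in closed form. Special models with linear or quadratic layers are not covered by the genericity statement. Noise bounds and an efficient implementation of Step 3 remain open.

## APPENDIX A
## PROOF OF THEOREM 1

We need a lemma that recovers individual signals from gate planes.

*Lemma 3:* Let $\xi_1,\dots,\xi_m$ be vectors in a $d$-dimensional space, where $m\in\{d,n\}$, and suppose that any $d$ of them are independent. Let $\zeta\neq0$ lie in at least $\binom{m-1}{k-1}$ of the subspaces spanned by $k$ of these vectors. Then $\zeta$ is proportional to some $\xi_a$.

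*Proof:* Let $m=d$. A vector with $j$ nonzero coordinates lies in $\binom{d-j}{k-j}$ of the subspaces. Since $k<d$, this is less than $\binom{d-1}{k-1}$ when $j\ge2$.

Let $m=n$. Rescale the vectors so that $\sum_a\xi_a=0$, and write $\zeta=\sum_ac_a\xi_a$. The sequence $c$ is not constant. The vector $\zeta$ lies in the subspace indexed by $I$ exactly when $c$ is constant outside $I$. Put $e=n-k\ge2$. If the level sets of $c$ have sizes $n_1,n_2,\dots$, the number of subspaces containing $\zeta$ is $\sum_j\binom{n_j}{e}$.

Gluing two sets at one element shows that

$$\binom\alpha e+\binom\beta e\le\binom{\alpha+\beta-1}e\qquad(\alpha,\beta\ge1).$$

The inequality is strict if $\alpha,\beta\ge2$ and $e\le\alpha+\beta-1$. With three or more level sets, the count is therefore at most $\binom{n-2}{e}<\binom{n-1}{e}=\binom{n-1}{k-1}$. With two level sets, it reaches $\binom{n-1}{e}$ only if their sizes are $n-1$ and $1$. In that case $\zeta$ is proportional to one $\xi_a$. ■

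Fix $i\in\mathcal Z$ and put $H=H_i$. By analyticity, one component of $h$ is constant on all of $H$. Take the ball $U$ and the matching of Proposition 3. We shrink $U$ whenever necessary. The inputs of matched gates are submersions with the same kernel, so each is an analytic function of the other.

*1) Matching the levels.* We prove the following by downward induction on $r=R,\dots,0$. Inner gates of level at least $r$ are matched with gates of the same level. Moreover, after reordering the components of $\tilde y^r$,

$$\tilde y^r_a=\psi^r_a(y^r_a)\quad\text{on }U\text{ for every }a, \tag{9}$$

where $\psi^r_a$ is analytic with nonzero derivative.

For $r=R$, this holds with $\psi^R=\tilde g^{-1}\circ g$. Assume it for some $r\ge1$. The candidate gates of level $r-1$ are then matched with true gates of level at most $r-1$. Express each term of $\tilde f^r_a(\tilde y^{r-1})$ through the input of its matched gate, and group the terms by level. This gives

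$$\psi^r_a(y^r_a)=\sum_{l\le r-1}\Phi_l(y^l), \tag{10}$$

where each $\Phi_l$ has order $k$ and uses only those matched gates. By Proposition 2, $\psi^r_a$ is affine.

Suppose that $r\ge2$, and write $\psi^r_1(\tau)=c\tau+c'$ with $c\ne0$. Substitute $y^r_1=f^r_1(y^{r-1})$ into (10) with $a=1$. A second use of Proposition 2 shows that $cf^r_1-\Phi_{r-1}$ is affine.

If a true gate $(r-1,I)$ were not matched with a candidate gate of level $r-1$, we would have $\partial_I\Phi_{r-1}=0$. Then $\partial_If^r_1$ would be constant, contrary to N-2). As the two levels have equally many gates, they are matched with each other. For $r=1$ the same conclusion holds, because only the gates of level zero remain.

Let $m$ be the number of signals at level $r-1$. Each differential $d\tilde y^{r-1}_b$ is nonzero and lies in $\binom{m-1}{k-1}$ distinct true planes of that level. By Lemma 3, it is proportional to some $dy^{r-1}_a$. No two of the candidate differentials are proportional, since exchanging them in a gate that contains only one of them would give two gates with the same plane. So $b\mapsto a$ is a permutation, and it is locally constant by continuity. This proves (9) at level $r-1$ and completes the induction.

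We have also shown that $\psi^r$ is an invertible componentwise affine map for every $r\ge1$.

*2) The upper layers.* For $r\ge2$, each component of

$$\tilde f^r\circ\psi^{r-1}-\psi^r\circ f^r$$

has order $k$ and vanishes on $y^{r-1}(U)$. By Proposition 2, it vanishes identically.

The identity $\tilde y^R=\psi^R(y^R)$ holds on all of $\mathbb R^n$. Since the candidate layers are injective, it follows successively that $\tilde y^r=\psi^r(y^r)$ on $\mathbb R^n$ for $r=R,\dots,1$. This proves the assertion about hidden signals. In particular,

$$\tilde f^1\circ h=\psi^1\circ f^1\quad\text{on }\mathbb R^n. \tag{11}$$

*3) The sources.* Equation (9) at level zero is available for every $i\in\mathcal Z$. It shows that, on an open subset of $H_i$, each column $\partial_jh$ with $j\ne i$ has a single nonzero entry, in a fixed position. By analyticity, the other entries of that column vanish on all of $H_i$.

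The origin lies in every $H_i$, and $|\mathcal Z|\ge2$. So each column of the invertible matrix $Dh(0)$ has a single nonzero entry. Reorder the estimated sources to make $Dh(0)$ diagonal. Then $\partial_jh_l=0$ on $H_i$ whenever $i\in\mathcal Z$, $j\ne i$ and $l\ne j$.

Define $\varphi_l(\tau)=h_l(\tau e_l)$ and $\varphi(s)=(\varphi_1(s_1),\dots,\varphi_n(s_n))$. The preceding identities give $h=\varphi$ on each $H_i$, $i\in\mathcal Z$. By (11), the analytic map

$$\Delta=\tilde f^1\circ\varphi-\psi^1\circ f^1$$

vanishes on these $k+1$ hyperplanes. Every monomial of its Taylor series at the origin is therefore divisible by $\prod_{i\in\mathcal Z}s_i$. But $\Delta$ has order $k$, so no monomial involves $k+1$ variables. Hence $\Delta=0$.

Comparing with (11) and using the injectivity of $\tilde f^1$, we obtain $h=\varphi$ on $\mathbb R^n$. Since $h$ is a diffeomorphism, so is each $\varphi_l$. This is (2). ■

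## APPENDIX B
## PROOF OF THEOREM 2

We first record a dimension count in the manner of [20]. Let $\Gamma(\theta,v)$ be analytic on $\Theta\times\mathbb R^m$. Then almost every tuple $(v_1,\dots,v_{q+1})$ has the following property: if $\Gamma(\theta,v_t)=0$ for all $t$, then $\Gamma(\theta,\cdot)\equiv0$.

Indeed, suppose that $\Gamma(\theta,\cdot)\not\equiv0$ and that it vanishes at every $v_t$. For each $t$, there is a multi-index $\alpha_t$ such that

$$\partial_v^{\alpha_t}\Gamma(\theta,v_t)=0,\qquad\nabla_v\partial_v^{\alpha_t}\Gamma(\theta,v_t)\ne0.$$

For fixed multi-indices, these conditions define a submanifold of codimension $q+1$ in $\Theta\times\mathbb R^{m(q+1)}$. Its dimension is $m(q+1)-1$, so its projection to $\mathbb R^{m(q+1)}$ is null. There are only countably many choices of multi-indices, which proves the claim.

Now let $\Gamma(\theta,s)$ be the product of the components of $F_\theta^{-1}(F(s))$. It is jointly analytic by the implicit function theorem, and $\Gamma(\theta,\cdot)\not\equiv0$ for every $\theta$. Condition on the zero pattern of $\mathbf S$, and apply the claim on $\mathbb R^n$ and on each $H_i$. By A-1), the following statements hold almost surely, simultaneously for all $\theta$:

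- At most $q$ columns of $\mathbf S$ without zeros satisfy $\Gamma(\theta,s_t)=0$.
- Unless $\Gamma(\theta,\cdot)\equiv0$ on $H_i$, at most $q$ columns whose only zero is in row $i$ satisfy $\Gamma(\theta,s_t)=0$.

Let $F=F_{\theta^*}$, and note that $\theta^*$ is feasible in Step 3. Suppose that $\Gamma(\theta,\cdot)\not\equiv0$ on $H_i$ for some $i\in\mathcal Z$. Compared with $\theta^*$, the parameter $\theta$ loses at least $q+1$ counted columns by A-2), and it gains at most $q$. Hence $\mathcal N(\theta)<\mathcal N(\theta^*)$.

Every maximizer therefore has $\Gamma(\hat\theta,\cdot)\equiv0$ on each $H_i$, $i\in\mathcal Z$. By analyticity, one factor of the product vanishes identically on each of these hyperplanes. Theorem 1 shows that $F_{\hat\theta}$ is separating. ■
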